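# Computational Complexity of Margin Bound Minimization With Ramp Loss: Optimal Exponents for Every Isotropic Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic margin bound adds a norm penalty to the empirical ramp loss. Maibing and Igel proved that its exact minimization over linear hypotheses is NP-hard and conjectured an extension to kernels. We prove this extension for all non-constant isotropic kernels, including the linear, polynomial, and Gaussian ones, and determine the cost of approximation. For ℓ training points and any fixed 0 < a < 1/4, it is NP-hard under randomized reductions to tell whether the best bound is O(ℓ^(−a)) or at least 1/2 − ε. This remains true if the kernel is optimized along with the hypothesis. Under the randomized Satisfiability Hypothesis, approximation within a factor ℓ^a requires time exp(ℓ^(1−4a−o(1))). For each given kernel we match this exponent with an algorithm, which achieves the ratio O(ℓ^(1/4)) in polynomial time.

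## 1 INTRODUCTION

Generalization bounds often serve as objective functions. Given a sample $S=((x_1,y_1),\dots,(x_\ell,y_\ell))$ with labels in $\{-1,1\}$, one searches for a kernel, a regularization parameter, and a hypothesis that together certify a small risk. Maibing and Igel (2015) asked how hard this search is. They proved NP-hardness of exact minimization for the ramp loss and the linear kernel, and they left non-linear kernels open.

More is known about the classification error itself. Weak agnostic learning of halfspaces is NP-hard when the output must be a halfspace (Feldman et al., 2006; Guruswami and Raghavendra, 2006) or a polynomial threshold function of constant degree (Bhattacharyya et al., 2018). Hardness in the presence of a margin $\gamma$ goes back to Ben-David and Simon (2000). Daniely et al. (2014) proved nearly optimal lower bounds on the approximation ratio of kernel methods that minimize a convex surrogate.

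The closest work is by Diakonikolas et al. (2019). They give a proper $\alpha$-approximate learner whose running time is exponential in $\tilde O(1/(\alpha\gamma)^2)$, with a nearly matching conditional lower bound for constant $\alpha$. Against polynomial time they rule out the ratio $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ and, under the Sliding Scale Conjecture, some small power of $1/\gamma$. For the nearest codeword and closest vector problems, polynomial hardness factors were recently obtained by OpenAI and strengthened by Song (see Gao, 2026). Like us, they store hash values of an assignment in sparse tables subject to linear constraints. Their constraints are exact equations over finite fields, and the instance size grows by a large polynomial. We need approximate equations over the reals and an almost linear number of tables.

We determine the optimal trade-off between time and accuracy for the margin bound and show that it is the same for all non-constant isotropic kernels. Section 2 states the results, Section 3 proves the lower bounds, and Section 4 shows that their exponents cannot be improved.

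## 2 MAIN RESULT

Fix a rational target margin $\rho>0$. Let $\Phi_\rho(u)=\min\{1,\max\{0,1-u/\rho\}\}$ and $R_S^\rho(h)=\frac1\ell\sum_i\Phi_\rho(y_ih(x_i))$. The case $\rho=1$ is the ramp loss. We write $R^{0\text{-}1}(h)$ for the risk of $\operatorname{sgn}h$. For a kernel $k$, let $\|h\|_k$ be the norm of its reproducing kernel Hilbert space, and let $r_k=(\sum_ik(x_i,x_i))^{1/2}$.

**Theorem 2.1** (Mohri et al., 2012, Corollary 5.1). *Fix $k$ and $\lambda>0$. With probability at least $1-\delta_0$ over an i.i.d. sample, every $h$ with $\|h\|_k\le\lambda$ satisfies*
$$R^{0\text{-}1}(h)\le R_S^\rho(h)+\frac{2\lambda r_k}{\ell\rho}+3\sqrt{\frac{\ln(2/\delta_0)}{2\ell}} .$$

We call a kernel, defined in every dimension, *isotropic* if on unit vectors it has the form $k(x,x')=\psi(\langle x,x'\rangle)$, where $\psi$ is a fixed power series with non-negative coefficients and $0<\psi(1)<\infty$. It is *non-constant* if $\psi$ is. By Schoenberg (1942), this covers every non-zero continuous function of the inner product or the distance that is positive definite in all dimensions. Examples are the linear, polynomial, Gaussian, Laplace, and Matérn kernels.

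**Definition 2.2** (Min-MB-$\mathcal K$). Let $\mathcal K$ be a fixed set of kernels. Given $S$, compute $\inf_{k\in\mathcal K}\mathrm{MB}_k(S)$, where
$$\mathrm{MB}_k(S)=\min_h\Big(R_S^\rho(h)+\frac{2\|h\|_k\,r_k}{\ell\rho}\Big).$$

**Theorem 2.3.** *Fix $0<a<1/4$ and $\varepsilon>0$. A randomized polynomial-time reduction maps a 3-CNF formula with $n$ clauses to a sample $S$ of $\ell=O(n^{1/(1-4a)+\varepsilon})$ labelled unit vectors such that, with probability $1-o(1)$:*

1. *If the formula is satisfiable, then $\mathrm{MB}_k(S)\le C_k\ell^{-a}$ for every non-constant isotropic $k$. The constant $C_k$ does not depend on the formula.*
2. *If the formula is unsatisfiable, then $\mathrm{MB}_k(S)\ge\frac12-\varepsilon$ for all isotropic $k$ simultaneously.*

The *Satisfiability Hypothesis* (SH) states that for no $\varepsilon>0$ can 3-Sat with $n$ clauses be solved in time $2^{O(n^{1-\varepsilon})}$ (Stearns and Hunt, 1990; see also MIT Hardness Group et al., 2026). Its randomized version allows bounded error. We do not use the stronger Exponential Time Hypothesis. Running times below omit factors polynomial in the input length.

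**Corollary 2.4.** *Let $\mathcal K$ be any set of isotropic kernels with a non-constant member. Let $0<a<1/4$ and $\varepsilon>0$.*

1. *Approximating Min-MB-$\mathcal K$ within a factor $\ell^a$ is NP-hard under randomized reductions.*
2. *Under randomized SH, no such approximation runs in time $2^{O(\ell^{1-4a-\varepsilon})}$.*

*If $\mathcal K$ consists of the linear kernel, then the reduction is deterministic and deterministic SH suffices.*

The reductions come with a known norm bound for the hypothesis in the satisfiable case. The corollary therefore also holds when $\lambda$ is part of the input, as in the Min-MB-Linear problem of Maibing and Igel.

**Theorem 2.5.** *Let $k$ be any kernel. Given the labels, the kernel matrix, and $\alpha\ge1$, a hypothesis with objective value at most $7\alpha\,\mathrm{MB}_k(S)$ can be found deterministically in time $\ell^{O(1+\ell/\alpha^4)}$.*

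## 3 REDUCTION OF GAP-3-SAT TO MIN-MB

We transform a formula into a system of sparse tables, then into real linear equations, and finally into a sample. The main difficulty is that the tables may have entries of both signs. We must allow this because our argument against non-linear kernels needs equations, so we cannot impose non-negativity.

### 3.1 Gap-3-Sat

**Theorem 3.1** (Dinur, 2007, with the degree reduction of Papadimitriou and Yannakakis, 1991). *There are constants $\varepsilon_0>0$ and $B\ge3$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $n\,\mathrm{polylog}\,n$ clauses in which each variable occurs at most $B$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment falsifies at least an $\varepsilon_0$ fraction of the output clauses.*

From now on we work with the output formula. We let $n$ be its number of clauses and assume that $n$ is large. Logarithms are binary. For a small constant $\delta_1>0$, set
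$$c=\frac{a+3\delta_1}{1-4a},\qquad \Delta=\Big\lceil\frac{1+4c}{\delta_1}\Big\rceil,\qquad \delta=\frac{\delta_1}{2\Delta},\qquad t=4+\Big\lceil\frac{100c}{\delta}\Big\rceil,$$
$$s=\lceil n^c\rceil,\qquad \kappa=\big\lceil\log s+(\log n)^{3/4}\big\rceil .$$
Implied constants may depend on $a,\delta_1,\varepsilon$. Real scale factors are rounded to powers of two.

A *view* is a subspace $V$ of the $\mathbb F_2$-linear forms in the variables of the formula. The elements of its dual $V^*$ are *local assignments*. A *table* is a function $f_V:V^*\to\mathbb R$, and it is *$s$-sparse* if it has at most $s$ non-zero entries. For a map $\pi$, put $(\pi f)(z)=\sum_{\pi x=z}f(x)$. When $\pi$ is restriction to a view $W\le V$, we write $f_V|_W$.

A *system* is a list of *items*. Given a table for every view, with $f_{\{0\}}=1$, the items have the following costs.

- A *link* $(V,W)$ with $W\le V$ costs $\min\{1,\|f_V|_W-f_W\|_1\}$.
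- A *check* $(U,C)$, where $U$ contains the variables of clause $C$, costs $\min\{1,\|f_U\mathbb 1_{C\text{ false}}\|_1\}$.

The cost of the system is the sum over its items. Links with $V=W$ are discarded. The point masses induced by a satisfying assignment have cost zero in every system.

### 3.2 Lossless maps

A random map $\pi$ is *$(j,\eta)$-lossless* if $\mathbb E|\pi(X)|\ge(1-\eta)|X|$ for all sets with $|X|\le2^j$. We omit $j$ when $j=\kappa$. Under composition the errors add, provided the second map is lossless conditionally on the first. Indices of lists are always drawn uniformly and independently.

**Lemma 3.2** (Guruswami et al., 2009, Theorem 3.3). *Let $h\ge2$ and $M\ge Nhj/\eta$ be powers of two. In time $\mathrm{poly}(M)$ one can compute linear maps $L_y:\mathbb F_2^N\to\mathbb F_2^b$, $y\in[M]$, with $b=\lceil j/\log h\rceil\log M$, such that $L_y$ is $(j,\eta)$-lossless.*

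In the cited theorem, a polynomial $f$ of degree less than $N$ over $\mathbb F_M$ is mapped to $((f^{h^i}\bmod E)(y))_{0\le i<p}$, with $E$ irreducible of degree $N$. Sets of size at most $h^p$ expand by the factor $M-(N-1)(h-1)p$. For powers of two these maps are $\mathbb F_2$-linear, as observed by Cheraghchi (2010). We take the least admissible $M$ and use two settings.

- *Short list:* $h=2$, so $M\le4Nj/\eta$ and $b=j\log M$.
- *Short output:* $h$ is the least power of two with $h\ge(2Nj/\eta)^t$. Then $M\le h^{1+1/t}$ and $b\le(1+1/t)j+O(\log(Nj/\eta))$.

Given a real function $F$, order its domain by decreasing $|F|$, with fixed tie-breaking. The first point of each fibre of $\pi$ is its *leader*. For $0<\theta\le\infty$ put $\|F\|_{[\theta]}=\sum_x\min\{|F(x)|,\theta\}$. Part (a) below is the argument of Berinde et al. (2008), with truncation added.

**Lemma 3.3.** *Let $\pi$ be $\eta$-lossless.*

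*(a) If $F$ is $2^\kappa$-sparse, the non-leaders carry expected absolute mass at most $\eta\|F\|_1$, and $\mathbb E\|\pi F\|_{[\theta]}\ge(1-2\eta)\|F\|_{[\theta]}$.*

*(b) For every $I$, the map $(x_1,\dots,x_I,x')\mapsto(\pi x_1,\dots,\pi x_I,x')$ is $2\kappa\eta$-lossless.*

*Proof.* (a) An initial segment $X$ of the support contains $|X|-|\pi X|$ non-leaders. The function $\min\{|F|,\theta\}$ is a non-negative combination of indicators of such segments. Hence the non-leaders carry at most an $\eta$ fraction of its sum in expectation. By the triangle inequality, $\|\pi F\|_{[\theta]}$ is at least the contribution of the leaders minus that of the non-leaders.

(b) Treat each value of $x'$ separately and arrange the set in a prefix tree. At each node, order the children by decreasing number of leaves and delete the subtrees of the non-leaders. The surviving leaves have distinct images.

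Among the first $u$ children of a node, the expected number of non-leaders is at most $2\eta(u-1)$. So the expected number of leaves deleted at that node is at most $2\eta$ times the number below its non-first children. A non-first child has at most half the leaves of its parent, so each leaf is counted at most $\kappa$ times. □

Put $\eta_0=1/240$. A list $(K_p)$ of subspaces of an $\mathbb F_2$-space $G$ is *reducing* if the following holds whenever $K$ is zero or a sum of at most two members: the map $G/K\to G/(K+K_p)$ is $\eta_0$-lossless, and $\Pr[K\cap K_p\ne0]\le\eta_0$.

**Lemma 3.4.** *Suppose $5r+(1+1/t)\kappa+\sqrt\kappa\le\dim G\le\kappa^2$. One can efficiently compute $\kappa^{O(1)}$ subspaces $K_p\le G$ of dimension $r$ such that, for every $K\le G$ of dimension at most $2r$, the map $G/K\to G/(K+K_p)$ is $\eta_0/(2\kappa)$-lossless and $\Pr[K\cap K_p\neq0]\le\eta_0$.*

*Proof.* Take short-output maps $L_p$ with $j=\kappa+2r$ and error $\eta_0/(2\kappa)$. Their null spaces have dimension at least $r$, and we choose $K_p$ inside them.

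Let $X\subseteq G/K$ have at most $2^\kappa$ elements. Its preimage $\tilde X\subseteq G$ has $|X||K|\le2^j$ elements, and $|L_p\tilde X|$ is at most $|K|$ times the size of the image of $X$ in $G/(K+K_p)$. This proves the first claim. The second follows because $K\cap K_p\neq0$ implies $|L_pK|\le|K|/2$. □

### 3.3 The instance transformation

**Stage 1: a grid of views.** This stage uses tensor products and routing, both familiar from probabilistically checkable proofs (Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2006).

Let $D=\lceil(\log n)^{1/3}\rceil$, and let $m$ be the least power of two with $m^D\ge3n$. Then $m^D\le3\cdot2^Dn$. Place the clauses at distinct *sites* of $[m]^D$, and do the same for the variables.

The clause-variable incidence graph is a union of $B$ matchings, which we extend to permutations of the sites. Every permutation of $[m]^D$ is an efficiently computable product of $2D-1$ permutations that each change only one coordinate (Beneš, 1965). Each incidence thus has a *route* of axis-parallel steps from its clause to its variable, and each site lies on at most $2DB$ routes. A site *stores* the variables of the routes that visit it. Padding with zeros gives an array of linear forms
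$$\mathbf X\in\mathbb F_2^{2DB}\otimes(\mathbb F_2^m)^{\otimes D}.$$

Put $\eta=4^{-D}$ and take short-list maps $L_y$ on $\mathbb F_2^m$ with $j=\kappa$ and error $\eta/(2\kappa)$. Append the input coordinate $y\bmod m$ to the output of $L_y$, and let $L_*$ be the identity. We have $m\mid M$, $M=n^{o(1)}$, and $M^D=n^{1+o(1)}$.

A *face* is a word $\phi\in([M]\cup\{*\})^D$ with zero, one, or two stars. It is called a *point*, *line*, or *plane* accordingly. Let $V_\phi$ be the span of the entries of
$$(\mathrm{id}\otimes L_{\phi_1}\otimes\dots\otimes L_{\phi_D})\mathbf X .$$
These views have dimension $2^{O((\log n)^{2/3})}$. For a point $\sigma$, the view $V_\sigma$ contains the variables stored at the site $\sigma\bmod m$. If $\phi'$ arises from $\phi$ by replacing a given star with a random value, then the restriction $V_\phi^*\to V_{\phi'}^*$ is $\eta$-lossless by Lemma 3.3(b).

The system contains all these links $(V_\phi,V_{\phi'})$ and all links $(V_\phi,\{0\})$. For each point $\sigma$ whose site carries a clause $C$, also take $\frac14$-lossless short-output maps on $V_\sigma^*$. Let $U_p\le V_\sigma$ be spanned by the coordinates of the $p$-th map and the variables of $C$. Add the links $(V_\sigma,U_p)$ and the checks $(U_p,C)$. We have $\dim U_p\le(1+1/t+o(1))\kappa$, and there are $n^{1+o(1)}$ items in total.

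**Stage 2: shrinking the views.** While the largest dimension $N$ exceeds $(1+3/t)\kappa$, we perform a round with a parameter $r=\Theta(N)$ specified below. Call a view *large* if its dimension exceeds $N-r$. Split every link $(V,W)$ with $V$ large and $\dim W<N-r$ into two links, through an intermediate view of dimension $N-r$.

For each large $V$, we choose a reducing list of $r$-dimensional subspaces $K_p\le V^*$ and put $V_p=K_p^\perp\le V$. For all other views we use the single subspace $V_1=V$. We also require:

(∗) For each link $(V,W)$ with $V$ large and each fixed $q$, the restriction $W_q^*\to(V_p\cap W_q)^*$ is $\eta_0$-lossless.

This restriction is the map $V^*/W_q^\perp\to V^*/(W_q^\perp+K_p)$, where $W_q^\perp\le V^*$ has dimension at most $2r$. The lists are obtained as follows.

*Case $N\le\kappa^2$.* Take $r=\lfloor N/(6t)\rfloor$ and apply Lemma 3.4 to $V^*$. Its hypothesis holds because $N-6r\ge(1-1/t)(1+3/t)\kappa$ and $t\ge4$.

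*Case $N>\kappa^2$.* Lemma 3.4 gives $\kappa$-dimensional subspaces $K_p^0\le\mathbb F_2^{10\kappa}$. Put $I=\lfloor N/(100\kappa)\rfloor$ and $r=\kappa I$. Process the large views in order of increasing dimension. For each $V$, choose $\Gamma\le V^*$ of dimension $10\kappa I$ that meets all the spaces $W_q^\perp$ in (∗) trivially.

Each successive basis vector of $\Gamma$ has to avoid $\mathrm{poly}(n)$ subspaces of codimension at least $N/2=\Omega(\log^2n)$. The method of conditional expectations finds such a vector. Identify $\Gamma$ with $(\mathbb F_2^{10\kappa})^I$ and set $K_p=(K_p^0)^I$. This list is reducing by Lemmas 3.4 and 3.3(b). The same lemmas give (∗), since $\Gamma$ embeds as a direct summand of $V^*/W_q^\perp$.

To *compare* two views $A,A'$ means to add the links $(A,A\cap A')$ and $(A',A\cap A')$. Replace each link $(V,W)$ with $V$ large by comparisons of $V_p$ with $V_q$, of $W_p$ with $W_q$, and of $V_p$ with $W_q$, for all $p,q$. This ends the round, and all dimensions are now at most $N-r$.

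The views in checks are never large. There are $O((\log n)^{2/3})$ rounds, and each multiplies the number of items by $\kappa^{O(1)}$. The final system therefore has $n'=n^{1+o(1)}$ items.

**Stage 3: real equations.** Let $Q$ be the least power of four with $\log Q\ge(1+3/t)\kappa$. Then $6s\le Q\le n^{c+\delta/20}$. Put $\beta=n^{-\delta/2}$.

For each non-zero view $V$ of the final system, identify $V^*$ with a subset of $\mathbb F_Q$. Take orthonormal vectors $e_0$ and $e_{V,z}$ for $z\in V^*$, and put $e_{V,z}=0$ for the remaining $z\in\mathbb F_Q$. Let $\chi(z)=(-1)^{\operatorname{Tr}P(z)}$, where $P$ ranges over the $Q^4$ polynomials over $\mathbb F_Q$ of degree at most three. These signs are 4-wise independent. Define the following groups of vectors.

| Group | Vectors |
|---|---|
| Sparsity of $V$ | $e_{V,z}$, for $z\in\mathbb F_Q$ |
| Link $(V,W)$, $W\ne\{0\}$ | $Q^{-1/2}\big(\sum_{z\in V^*}\chi(z\vert_W)e_{V,z}-\sum_{z\in W^*}\chi(z)e_{W,z}\big)$, for all $\chi$ |
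| Link $(V,\{0\})$ | $Q^{-1}\sum_ze_{V,z}-\beta^{-1}e_0$ |
| Check $(U,C)$ | $Q^{-1/2}\sum_{z\text{ falsifies }C}\chi(z)e_{U,z}$, for all $\chi$ |

Each item contributes three groups: its own, and the sparsity groups of its non-zero views, taken twice if there is only one such view. Repeat vectors so that each group has $Q^4$ entries, and multiply all vectors by $\beta/2$. This gives a list $\mathcal U$ of at most $n^{1+4c+\delta}$ vectors in the unit ball. Stages 1–3 are deterministic.

**Stage 4: the sample.** Let $J$ be a large constant, $\zeta=n^{-\delta}$, $R=\lceil J/\zeta\rceil$, and $\omega=\zeta/(2JR)$. Let $\tau$ be a sufficiently small constant times $\omega^\Delta$, so that $\tau=\Theta(n^{-\delta_1})$.

Following Feldman et al. (2006), we add up random equations. A *block* is $\xi=\frac1R\sum_{j=1}^Rg_ju_j$, with $u_j\in\mathcal U$ and $g_j\in\{1/J,2/J,\dots,1\}$ uniform and independent. Independently draw blocks $\xi_1,\dots,\xi_\Delta$, uniform numbers $t_1,\dots,t_\Delta\in\{1,\dots,J\}/(2\Delta J)$, and a uniform label $y$. Put
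$$v=y\tau e_0+\sum_{i=1}^\Delta t_i\xi_i ,$$
so that $\|v\|\le1$.

Draw $\ell=\lceil n^{1+4c}\rceil$ independent copies $(v_i,y_i)$. With $\nu=n^{-\delta_1}$, the sample $S$ consists of the points
$$x_i=(\tfrac12,\ \nu v_i,\ p_i)$$
with labels $y_i$. The vectors $p_i$ have pairwise disjoint supports and are chosen so that $\|x_i\|=1$. They can be taken rational, because the binary expansion writes any positive integer as a sum of logarithmically many squares.

### 3.4 The solution transformation

We now trace solutions back through each stage. The first step propagates entries of local lists along the grid, an idea related to list agreement testing (Gotlib and Kaufman, 2023).

**Lemma 3.5.** *If the formula is unsatisfiable, every family of $2^\kappa$-sparse tables has cost at least $n^{1-o(1)}$ in the system of Stage 1.*

*Proof.* Put $\theta=\eta+\mathrm{cost}/M^{D-2}$. Write $f_\phi$ for the table of $V_\phi$, and let $\mu_\phi=|f_\phi|/\|f_\phi\|_1$, or any point mass if $f_\phi=0$. All averages below are over uniformly random faces and subfaces with prescribed star positions.

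*The absolute values are consistent.* Let $\pi$ be the restriction from $\phi$ to $\phi'$. Then
$$\big\|\pi|f_\phi|-|f_{\phi'}|\big\|_1\le\big(\|f_\phi\|_1-\|\pi f_\phi\|_1\big)+\|\pi f_\phi-f_{\phi'}\|_1 .$$
The total variation distance between $\pi\mu_\phi$ and $\mu_{\phi'}$ is at most the left side divided by $\|f_\phi\|_1$, and it is also at most 1. If $\|f_\phi\|_1<1/2$, the link $(V_\phi,\{0\})$ costs more than $1/2$. By Lemma 3.3(a), the average distance is therefore $O(\theta)$.

The same lemma gives $\|f_\sigma\mathbb 1_{C\text{ false}}\|_1\le2\,\mathbb E_p\|(f_\sigma|_{U_p})\mathbb 1_{C\text{ false}}\|_1$. Using the links to the $U_p$ and their checks, we see that a sample from $\mu_\sigma$ falsifies the clause at its site with average probability $O(\theta)$.

*Transport along lines.* For a point $\sigma$ on a line $\Lambda$, *decode* $z\in V_\sigma^*$ to the leader of $f_\Lambda$ in the fibre over $z$. Under $\mu_\Lambda$, restricting to a random point and decoding fails with probability at most $\eta$. Let $T_{\sigma\to\sigma'}$ be decoding followed by restriction to $\sigma'\in\Lambda$.

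Draw $z\sim\mu_\phi$ for a random line or plane $\phi$. On average, its restrictions to random subfaces have laws within $O(\theta)$ of the corresponding $\mu$. Hence a transport between random collinear points of $\phi$ maps the one restriction of $z$ to the other, except with probability $O(\theta)$. The following statements therefore hold with average error $O(\theta)$, for an input drawn from the distribution at the starting point:

1. $T_{\sigma\to\sigma'}$ maps $\mu_\sigma$ to $\mu_{\sigma'}$.
2. $T_{\sigma'\to\sigma''}T_{\sigma\to\sigma'}=T_{\sigma\to\sigma''}$ for three random points on a line.
3. The two transports between opposite corners of a random rectangle agree.

*A global assignment.* Draw a uniform root point and a local assignment from its distribution. Define $z_\sigma$ for every $\sigma$ by transporting this assignment, changing the coordinates $1,\dots,D$ in order. By statement 1, each intermediate value has a law within $O(D\theta)$ of the corresponding $\mu$, on average.

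Let $\sigma,\sigma'$ be random points on a random line in direction $j$. Their paths from the root coincide before step $j$ and are parallel afterwards. Applying statement 2 at step $j$ and statement 3 at each later step gives
$$\Pr[T_{\sigma\to\sigma'}z_\sigma\ne z_{\sigma'}]=O(D^2\theta).$$
For each line $\Lambda$, let $z_\Lambda$ be the decoding of $z_\sigma$ for a random $\sigma\in\Lambda$. Call a point $\sigma$ *bad* if $z_\sigma$ falsifies the clause at its site or disagrees with $z_\Lambda$ for one of the $D$ lines through $\sigma$. The expected fraction of bad points is $O(D^3\theta)$.

On each axis, lift every residue modulo $m$ to a random representative in $[M]$. This maps a uniform site to a uniform point and preserves axis-parallel steps. Fix all choices so that only $O(D^3\theta m^D)$ sites have bad lifts, and give each variable the value it has at the lift of its own site.

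If a route has no bad lift, its variable has the same value along the whole route, because consecutive values are restrictions of one $z_\Lambda$. A clause whose routes have no bad lift is thus satisfied. Each site lies on $O(D)$ routes, so $\varepsilon_0n=O(D^4\theta m^D)$ and $\theta=\Omega(2^{-D}D^{-4})$. Since $\eta=4^{-D}$, the cost is $\Omega(2^{-D}D^{-4}M^{D-2})\ge n^{1-o(1)}$. □

The next lemma is the central step. Its error bound does not involve the norms of the tables, which can be huge because of cancellation.

**Lemma 3.6** (Gluing). *Let $(K_p)$ be a reducing list in $G$, with quotient maps $\pi_p$, and let $5u\le2^\kappa$. For each $p$, let $f_p$ be a $u$-sparse function on $G/K_p$. Let $d$ be the expected $\ell_1$ distance between the images of $f_p$ and $f_q$ on $G/(K_p+K_q)$. Then some $2u$-sparse $f$ on $G$ satisfies*
$$\mathbb E_p\|\pi_pf-f_p\|_1\le108\,d .$$

*Proof.* We first prove a weaker statement for any sparsity $u'\le2^\kappa$. If the $f_p$ are $u'$-sparse, then some $u'$-sparse $g$ satisfies
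$$\mathbb E_p\|\pi_pg-f_p\|_1\le18d+40\eta_0\,\mathbb E_p\|f_p\|_1. \tag{1}$$

Fix $p,q$. For $z\in G/K_p$, let $z'$ be the leader of $f_q$ over the image of $z$ in $G/(K_p+K_q)$. The cosets $z$ and $z'$ intersect, and we choose $x(z)$ in their intersection. Let $g^{pq}$ put the value $f_p(z)$ at $x(z)$.

Take a third index $o$, and suppose that $K=K_p+K_q+K_o$ is a direct sum. Consider one coset of $K$. Within it, let $z_p,z_q,z_o$ be the leaders of the three functions, with values $v_p,v_q,v_o$. Let $e$ be the total absolute mass of their non-leaders in this coset, plus the three pairwise distances restricted to this coset. Any two of the weighted leaders are within $\ell_1$ distance $e$ in their common quotient. We claim that the coset contributes at most $6e$ to $\|\pi_og^{pq}-f_o\|_1$.

- If $|v_p|\le2e$, then $|v_o|\le3e$. So $f_p$ and $f_o$ together have absolute mass at most $6e$ in the coset.
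- If $|v_p|>2e$, all three values exceed $e$ in absolute value. The leaders must then coincide in each pairwise quotient, and $|v_p-v_o|\le e$. Hence $x(z_p)\in z_p\cap z_q$, and this point agrees with $z_o$ modulo both $K_p+K_o$ and $K_q+K_o$. These two spaces intersect in $K_o$, so $x(z_p)\in z_o$. The contribution is at most $2e$.

The maps from $G/K_p$, $G/K_q$, and $G/K_o$ to $G/K$ are $2\eta_0$-lossless. By Lemma 3.3(a), the sum of $e$ over all cosets has expectation at most $3d+6\eta_0\mathbb E\|f_p\|_1$. Conditionally on $p$, or on $o$, the sum $K$ fails to be direct with probability at most $2\eta_0$. In that case we bound the error by $\|f_p\|_1+\|f_o\|_1$, which adds at most $4\eta_0\mathbb E\|f_p\|_1$. The best pair $p,q$ now gives (1).

To remove the last term of (1), let $f$ minimize $E=\mathbb E\|\pi_pf-f_p\|_1$ among $2u$-sparse functions. The minimum exists because it is a distance to a finite union of subspaces. The residuals $f_p-\pi_pf$ are $3u$-sparse and have the same value of $d$. Applying (1) to them yields a $5u$-sparse $F=f+g$ with
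$$E':=\mathbb E\|\pi_pF-f_p\|_1\le18d+40\eta_0E .$$
Let $\theta$ be the $2u$-th largest absolute entry of $F$, and let $Z$ be the absolute mass outside the $2u$ largest entries. If $Z>0$, Lemma 3.3(a) gives
$$\tfrac12(2u\theta+Z)\le\mathbb E\|\pi_pF\|_{[\theta]}\le u\theta+E' .$$
Thus $Z\le2E'$. Keeping only the $2u$ largest entries of $F$ gives error at most $3E'$. By minimality, $E\le3E'\le54d+E/2$. □

**Lemma 3.7.** *If the formula is unsatisfiable, every family of $s$-sparse tables has cost at least $n^{1-o(1)}$ in the final system of Stage 2.*

*Proof.* Consider one round, and $u$-sparse tables $f$ for its output, with $5u\le2^\kappa$. For large $V$, let $f'_V$ be obtained from the tables $f_{V_p}$ by Lemma 3.6. Keep all other tables.

Suppose the links that replace $(V,W)$ have total cost $e<1$. By Lemma 3.6 and the triangle inequality, the image of $f'_V|_W-f'_W$ on $(V_p\cap W_q)^*$ has expected norm $O(e)$. This difference is $4u$-sparse, and the restriction is $2\eta_0$-lossless by (∗). Lemma 3.3(a) gives $\|f'_V|_W-f'_W\|_1=O(e)$. If $e\ge1$, the cost of $(V,W)$ is at most $e$ anyway. A link that was split costs at most the sum of its two parts.

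Undoing a round therefore doubles the sparsity and multiplies the cost by $O(1)$. Over all rounds both factors are $2^{O((\log n)^{2/3})}$, so the sparsity stays below $2^\kappa/5$. The claim follows from Lemma 3.5. □

For a vector $w$, write $w_0=\langle w,e_0\rangle$.

**Lemma 3.8.** *Let $u$ be uniform in $\mathcal U$.*

*(a) If the formula is satisfiable, there is a $w$ with $w_0=1$, $\|w\|\le n^{1/2+c+\delta}$, and $\Pr[\langle w,u\rangle\neq0]\le n^{-c}$.*

*(b) Otherwise, every $w$ satisfies $\Pr[\,|\langle w,u\rangle|\ge\zeta|w_0|\,]\ge\zeta$.*

*Proof.* (a) For a satisfying assignment $x$, take $w=e_0+(Q/\beta)\sum_Ve_{V,x|_V}$. Its norm is at most $1+(Q/\beta)\sqrt{2n'}$. It is orthogonal to all of $\mathcal U$ except a $1/Q$ fraction of each sparsity group.

(b) We may assume $w_0=1$. Consider the vectors before their multiplication by $\beta/2$. Say that a vector *fires* if its inner product with $w$ has absolute value at least 1. Call a group *quiet* if less than an $s/Q$ fraction of it fires.

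Put $g_V(z)=(\beta/Q)\langle w,e_{V,z}\rangle$ and $g_{\{0\}}=1$. If the sparsity group of $V$ is quiet, deleting the entries of absolute value below $\beta/Q$ leaves an $s$-sparse table $f_V$ with $\|f_V-g_V\|_1\le\beta$. For all other non-zero views put $f_V=0$.

For an item, let $F$ be $g_V|_W-g_W$ or $g_U\mathbb 1_{C\text{ false}}$. The inner products in its own group are $(\sqrt Q/\beta)\langle\chi,F\rangle$, or $F/\beta$ if $W=\{0\}$. By 4-wise independence and the Paley–Zygmund inequality, with probability at least $3/16>s/Q$,
$$|\langle\chi,F\rangle|\ge\tfrac12\|F\|_2\ge\frac{\|F\|_1}{2\sqrt Q}.$$
A quiet group therefore forces $\|F\|_1<2\beta$. An item whose three groups are quiet thus costs at most $4\beta$ under $f$.

By Lemma 3.7 the total cost is at least $8\beta n'$. So at least $4\beta n'$ items have a group that is not quiet, and at least a fraction $\beta s/Q\ge\zeta$ of all vectors fire. After scaling, the firing threshold becomes $\beta/2\ge\zeta$. □

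**Lemma 3.9.** *If the formula is unsatisfiable, every polynomial $P$ of degree at most $\Delta$ satisfies $\Pr[\operatorname{sgn}P(v)\ne y]\ge(1-\varepsilon)/2$.*

*Proof.* For every fixed $w$, a block $\xi$ satisfies
$$\Pr\big[\,|\langle w,\xi\rangle|<\omega|w_0|\,\big]\le2/J. \tag{2}$$
Indeed, except with probability $e^{-J}$, some $u_j$ has $|\langle w,u_j\rangle|\ge\zeta|w_0|$. When everything else is fixed, at most one of the $J$ values of $g_j$ then produces the event in (2).

Expand $P(t_0e_0+\sum_it_i\xi_i)$ as a polynomial in $t_0,\dots,t_\Delta$. It has at most $4^\Delta$ monomials. Let $H$ be the largest absolute coefficient of a monomial without $t_0$.

Consider a monomial containing $t_0$ to the power $j\ge1$. Up to a factor between 1 and $\Delta!$, its coefficient is the symmetric multilinear form of a homogeneous part of $P$, evaluated at $j$ copies of $e_0$ and at most $\Delta-j$ blocks. At least $j$ blocks do not occur. Replace the copies of $e_0$, one at a time, by distinct unused blocks. Each new block is independent of the other arguments, so (2) applies to each replacement. The result is the multilinear value belonging to a monomial without $t_0$. Hence, except with probability $2\Delta4^\Delta/J$, all coefficients involving $t_0$ are at most $\Delta!\,\omega^{-\Delta}H$ in absolute value.

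Fix blocks with this property. If $H=0$, then $P(v)=0$ for both labels. Suppose $H>0$. By the Schwartz–Zippel lemma, a non-zero polynomial of degree at most $\Delta$ vanishes on at most a $\Delta/J$ fraction of the grid of $(t_1,\dots,t_\Delta)$. Order statistics of its absolute values on the grid are continuous in its coefficients. By compactness there is a constant $c_1=c_1(\Delta,J)>0$ such that $|P(\sum_it_i\xi_i)|\ge c_1H$, except with probability $\Delta/J$.

Adding $\pm\tau e_0$ changes the value by at most $4^\Delta\Delta!\,\omega^{-\Delta}\tau H$, which is less than $c_1H$ by the choice of $\tau$. For large $J$, the prediction is thus the same for both labels with probability at least $1-\varepsilon$. □

### 3.5 Analysis of the reduction

*Proof of Theorem 2.3.* We have $1+4c=(1+12\delta_1)/(1-4a)$, so $\ell$ is as claimed when $\delta_1$ is small. Rescaling $k$ and $h$, we may assume $\psi(1)=1$ and $\rho=1$. The penalty is then $2\|h\|_k/\sqrt\ell$.

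Expand $\psi(\frac14+u)=\sum_jb_ju^j$. The coefficients are non-negative and $\sum_jb_j(3/4)^j=1$, so $\sqrt{b_j}\le2^j$. If $k$ is non-constant, then $b_1=\psi'(1/4)>0$. The kernel matrix has entries
$$k(x_i,x_{i'})=\sum_jb_j\nu^{2j}\langle v_i,v_{i'}\rangle^j+d_i\mathbb 1_{i=i'},\qquad 0\le d_i\le1 .$$
The values that hypotheses of a given norm can take on the sample depend only on this matrix. For $\|h\|_k\le\lambda$ they are therefore exactly
$$h(x_i)=\sum_j\sqrt{b_j}\,\nu^j\langle A_j,v_i^{\otimes j}\rangle+\sqrt{d_i}\,m_i,\qquad\sum_j\|A_j\|^2+\sum_im_i^2\le\lambda^2. \tag{3}$$

Suppose first that the formula is satisfiable, and take $w$ from Lemma 3.8(a). By (3), there is an $h$ with $h(x_i)=\langle w,v_i\rangle/\tau$ and
$$\|h\|_k\le\frac{\|w\|}{\tau\nu\sqrt{b_1}}=O\big(b_1^{-1/2}n^{1/2+c+3\delta_1}\big).$$
We have $h(x_i)=y_i$ unless one of the $\Delta R$ vectors of $\mathcal U$ used in $v_i$ is not orthogonal to $w$. This event has probability $O(n^{-c+\delta})$ and does not depend on $k$. By Markov's inequality, with probability $1-o(1)$ it affects at most an $n^{-c+3\delta_1}$ fraction of the sample. Since $c-3\delta_1=a(1+4c)$, we obtain $\mathrm{MB}_k(S)\le C_k\ell^{-a}$.

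Now suppose that the formula is unsatisfiable, and consider any isotropic $k$ and any $h$. We may assume $\|h\|_k\le\sqrt\ell/4$, since otherwise the penalty exceeds $1/2$. In (3), the terms with $j>\Delta$ contribute $O(\sqrt\ell\,(2\nu)^{\Delta+1})=o(1)$. The terms with $m_i$ have average absolute value at most $\|h\|_k/\sqrt\ell$. Let $P$ be the polynomial formed by the remaining terms. The ramp loss is 1-Lipschitz, so
$$R_S^1(h)+\frac{2\|h\|_k}{\sqrt\ell}\ge\frac1\ell\sum_i\Phi_1(y_iP(v_i))-o(1). \tag{4}$$

The non-constant part of $P$ has coefficient norm at most $\nu\sqrt\ell$, and its absolute value on the unit ball is at most $\nu\sqrt{\Delta\ell}$. Clipping the constant term to absolute value $1+\nu\sqrt{\Delta\ell}$ therefore changes no ramp loss. Then $P$ is a linear function of the bounded feature vector $(1,v,\dots,v^{\otimes\Delta})$, with norm $O(1+\nu\sqrt\ell)=o(\sqrt\ell)$.

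This class of functions depends on neither $k$ nor the sample. By Theorem 2.1 with $\delta_0=1/\ell$, with probability $1-o(1)$ the empirical ramp loss of every member is at least its risk minus $o(1)$. By Lemma 3.9, the right side of (4) is then at least $\frac12-\varepsilon$, uniformly in $k$ and $h$. □

*Proof of Corollary 2.4.* Apply Theorem 2.3 with an exponent $a'>a$ and a small $\varepsilon'$. An $\ell^a$-approximation distinguishes the two cases. If $a'-a$ and $\varepsilon'$ are small enough, then $\ell^{1-4a-\varepsilon}\le n^{1-\Omega(1)}$, which gives the time bound.

For the linear kernel, replace Stage 4 by the deterministic sample consisting of the points $(\zeta e_0\pm u)/2$ for $u\in\mathcal U$, all labelled 1. Repeat the whole sample until $\ell\ge n^{1+4c}$, so that $\ell=O(n^{1+4c+\delta})$.

If the formula is satisfiable, the vector $2\rho w/\zeta$ has objective value $O(n^{-c+2\delta})$. Otherwise, by Lemma 3.8(b), every linear hypothesis is non-positive on at least a $\zeta/2$ fraction of the points. The ratio between the two cases is $\Omega(n^{c-3\delta})$, which exceeds $\ell^a$ because $\delta\le\delta_1/2$. Taking $\delta_1$ small gives the time bound as before. □

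## 4 QUANTITATIVE ANALYSIS

We now show that the exponents $1/4$ and $1-4a$ are optimal. The algorithm combines the difference-of-convex form of the ramp loss (Collobert et al., 2006) with Maurey's sampling argument (Pisier, 1981). Diakonikolas et al. (2019) also guess the contribution of the outliers, through Chow parameters.

*Proof of Theorem 2.5.* The case $r_k=0$ is trivial. Otherwise rescale so that $\rho=1$ and $r_k^2=\ell$. Let $z_i$ be $y_i$ times the feature vector of $x_i$, and let $w^*$ attain $\beta=\mathrm{MB}_k(S)$. Since $R_S^1(w)\ge1-\|w\|$, we have $\ell^{-1/2}\le\beta\le1$.

By trying powers of two, we may assume that we know $\beta'\in[\beta,2\beta]$. If $\alpha\beta'\ge1$, then $w=0$ is good enough. Otherwise put $\lambda=\beta'\sqrt\ell/2\ge\|w^*\|$, and replace every $z_i$ with $\|z_i\|^2>1/(\alpha\beta')$ by zero. This affects at most an $\alpha\beta'$ fraction of the points, so the modified ramp loss $R'$ satisfies $R_S^1\le R'\le R_S^1+\alpha\beta'$.

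Let $H$ be the mean hinge loss of the modified sample. Put $O=\{i:\langle w^*,z_i\rangle<0\}$ and $v^*=\frac1\ell\sum_{i\in O}z_i$. Then $|O|\le\beta\ell$, and
$$R'(w)\le H(w)+\langle w,v^*\rangle\quad\text{for all }w,$$
with equality at $w^*$.

Sample $T=\lceil\ell/\alpha^4\rceil$ indices from $O$ independently, and let $v=\frac{|O|}{\ell T}\sum_jz_{i_j}$, or $v=0$ if $O$ is empty. Then $\mathbb E\|v-v^*\|^2\le\beta^2/(\alpha\beta'T)$. Some choice therefore satisfies
$$2\lambda\|v-v^*\|\le\alpha\beta\sqrt{\alpha\beta'}\le\alpha\beta .$$

Enumerate the at most $(\ell+1)\ell^T$ candidates for $v$. For each, minimize the convex function $H(w)+\langle w,v\rangle$ over $\|w\|\le\lambda$ to accuracy $\ell^{-1/2}\le\beta$. Projected subgradient descent does this in polynomial time from the kernel matrix. Return the best hypothesis found. For the right candidate, the objective value is at most
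$$R'(w^*)+2\lambda\|v-v^*\|+\beta+\frac{2\lambda}{\sqrt\ell}\le(\beta+\alpha\beta')+\alpha\beta+\beta+\beta'\le7\alpha\beta .\qquad□$$

Taking $\alpha=\ell^{1/4}$ gives polynomial time, and taking $\alpha=\ell^a/7$ gives time $2^{O(\ell^{1-4a}\log\ell)}$. For example, under randomized SH the ratio $\ell^{1/8}$ costs time $2^{\ell^{1/2\pm o(1)}}$, for the Gaussian kernel just as for the linear one.

Theorem 2.3 also applies to the ramp loss alone. Fix a non-constant isotropic kernel with $\psi(1)=1$, and constrain $\|h\|_k/\rho$ to be at most $L=C_k\ell^{1/2-a}$. The minimal ramp loss is $O(\ell^{-a})$ in the satisfiable case and at least $\frac12-\varepsilon-o(1)$ otherwise. For $\alpha=\ell^a$ we have $(L/\alpha)^2=\Theta(\ell^{1-4a})$. Hence, under randomized SH, for no fixed $0<b<1$ and $\varepsilon>0$ can the ramp loss be approximated within $L^b$ in time $2^{O(L^{2-2b-\varepsilon})}$.

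## 5 DISCUSSION AND CONCLUSION

The hardness found by Maibing and Igel holds for every non-constant isotropic kernel and for all approximation factors up to $\ell^{1/4-\varepsilon}$. On the hard samples, an efficient method cannot tell whether the margin bound certifies a polynomially small risk or certifies essentially nothing beyond random guessing. Tuning the bandwidth, the degree, or a mixture of isotropic kernels does not change this.

The reduction for non-linear kernels is randomized, and the running time bounds are conditional on SH. The matching algorithm handles one kernel or a polynomially long list of kernels, so searching an infinite family could be harder still. Our results do not cover kernels with a separate scale for each input coordinate, or kernel selection with the hinge loss.
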